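\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\jb}[1]{\langle #1 \rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\title{\bf Bounding the Trace of the \\ P\'olya-Gamma Gibbs Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The Markov operator of the P\'olya-Gamma Gibbs sampler is known to
  be trace-class under a proper normal prior.  Here this property is
  established, for every design matrix $X$, whenever the posterior is
  proper and log-concave, which covers the flat prior.  The result is
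  quantitative.  If the prior on the $p$ regression coefficients is
  log-concave and every fitted Bernoulli variance at the posterior
  mode is at least $\epsilon$, then the eigenvalues sum to at most
  $\{120 \epsilon^{-1} \sqrt{\log(27/\epsilon)}\}^p$, whatever the
  sample size, the design and the prior.  Under a $\mbox{N}_p(b,B)$
  prior they also sum to at most $\det(I_p + B X^T X)$.  Both bounds
  are optimal up to a constant and a logarithmic factor per
  coefficient.  Finally, log-concavity can be replaced by finiteness
  of the posterior mean of $\exp\{\nu \|X\beta\|_1\}$ for some $\nu >
  1/4$, and the threshold $1/4$ is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the logistic regression of binary responses $y =
(y_1,\dots,y_n)^T$ on covariate vectors $x_1,\dots,x_n \in \R^p$,
which form the rows of a non-zero matrix $X$.  The $i$th success
probability is $F(x_i^T\beta)$, where $F(\eta) = 1/(1+e^{-\eta})$.  In
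terms of $\psi(\eta) = \log\cosh(\eta/2)$, the likelihood is
\begin{equation}
  \label{eq:lik}
  L(\beta) = 2^{-n} \exp\bigg\{ \sum_{i=1}^n \Big[ \big(y_i -
    \tfrac12\big) x_i^T\beta - \psi(x_i^T\beta) \Big] \bigg\} \;.
\end{equation}
Let $\pi_0$ be a prior density for $\beta$.  It may be improper, but
the posterior density $\pi(\beta \,|\, y) \propto \pi_0(\beta)
L(\beta)$ is assumed throughout to be proper.  This paper concerns the
algorithm of \citet{psw} for sampling from $\pi(\beta \,|\, y)$, and
we begin with the facts needed to state it.

Put $a_k = (2k-1)^2\pi^2$, so that $\sum_{k \ge 1} 1/a_k = 1/8$, and
let $E_1,E_2,\dots$ be iid standard exponential variables.  Let $g$ be
the density of $\sum_k 2E_k/a_k$, which is positive on $\R_+ =
(0,\infty)$.  For $z > -\pi^2$, the variable $\sum_k 2E_k/(a_k+z)$ has
density
\[
q_z(w) = e^{\xi(z) - zw/2} g(w) \;, \qquad \mbox{where} \qquad \xi(z)
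= \sum_{k=1}^\infty \log\Big(1 + \frac{z}{a_k}\Big) \;,
\]
and its mean is $m(z) = \sum_k 2/(a_k+z)$.  The P\'olya-Gamma (PG)
distribution $\mbox{PG}(1,|\eta|)$ is the one with density
$q_{\eta^2}$.  The product formula for $\cosh$ gives $\xi(\eta^2) =
\psi(\eta)$ and $m(\eta^2) = \tanh(\eta/2)/(2\eta)$.  For $w \in
\R_+^n$, write
\[
f_\beta(w) = \prod_{i=1}^n q_{(x_i^T\beta)^2}(w_i) \qquad \mbox{and}
\qquad \Omega(w) = \diag(w_1,\dots,w_n) \;.
\]
The PG Gibbs sampler is given in Algorithm~\ref{alg:pg}.

\begin{algorithm}[ht]
  \vspace*{2mm}
  \begin{itemize}
  \item[1.] Draw $w$ from the density $f_\beta$.
  \item[2.] Draw $\beta'$ from the density $\pi(\beta' \,|\, w,y)
    \propto \pi(\beta' \,|\, y) f_{\beta'}(w)$.
  \end{itemize}
  \caption{One move of the PG Gibbs sampler, from $\beta$ to $\beta'$.}
  \label{alg:pg}
\end{algorithm}

By \eqref{eq:lik}, the density in Step 2 is the prior times a Gaussian
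factor with precision matrix $X^T\Omega(w)X$.  In particular, suppose
that
\begin{equation}
  \label{eq:quadprior}
  \pi_0(\beta) \propto \exp\big\{ -\tfrac12 (\beta-b)^T Q (\beta-b)
  \big\} \;, \qquad Q \succeq 0 \;.
\end{equation}
Then Step 2 is a normal draw with precision matrix $A(w) = Q +
X^T\Omega(w)X$.  This family contains the $\mbox{N}_p(b,B)$ prior ($Q
= B^{-1}$), the flat prior ($Q=0$), and priors that are flat in some
coordinates only.  Other log-concave priors, such as Laplace priors or
priors restricted to a convex set, lead to a log-concave draw in Step
2.  (Samplers that introduce further latent variables to represent the
prior are different chains, and are not treated here.)

Let $K$ be the Markov operator of Algorithm~\ref{alg:pg}.  The main
theorem of \citet{dh} is that $K$ is trace-class under the
$\mbox{N}_p(b,B)$ prior, a fact that also appears in \citet[Section
  4.2]{ck}.  We weaken its hypothesis and strengthen its conclusion.
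We show that $K$ is trace-class for \emph{every} log-concave
posterior, and we give an explicit bound on $\tr K$.  For a
log-concave prior, the bound depends only on $p$ and on the most
extreme fitted probability.  For the normal prior, we also prove that
$\tr K \le |I_p + BX^TX|$.  To see the size of the gain, take the
intercept-only model with $b=0$.  The constant produced by the proof
of \citet{dh} is then at least $2^{-n}\exp(Bn^2/8)$, whereas the
determinant equals $1+nB$.

Under the flat prior, \citet{cr} established the trace-class property
for one-way layouts.  For a general design, \citet{wr} obtained the
weaker property of geometric ergodicity.  Both results follow from
ours.  Under the normal prior, \citet{ch} proved uniform ergodicity,
\citet{bk} proved a weighted strengthening of it, and \citet{lz} gave
polynomial bounds on the mixing time.  Results of that kind do not
control the trace, since a uniformly ergodic chain need not even be
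trace-class \citep[Section 5]{dh}.  \citet{jspd} showed that the
sampler mixes slowly when one of the two outcomes is rare, and our
first lower bound comes from the same regime.  We know of no earlier
bound on $\tr K$ that is polynomial in $n$ for general designs.

Section~\ref{sec:bounds} states the two trace bounds.  Their
consequences for Monte Carlo estimation of the spectral gap are
described in Section~\ref{sec:approx}.  In Section~\ref{sec:oneway},
one-way layouts are used to show that both bounds are nearly attained.
Section~\ref{sec:tails} determines what happens without log-concavity.
The proofs for Sections~\ref{sec:bounds} and~\ref{sec:approx} are in
the Appendix.

\section{Trace Bounds for the PG Gibbs Sampler}
\label{sec:bounds}

Let $\Pi$ be the posterior distribution, and let $\bar f(w) = \int
f_\beta(w) \, \Pi(d\beta)$ be the marginal density of the latent
vector.  The operator $K$ acts on $L^2(\Pi)$ through the transition
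density
\[
k(\beta,\beta') = \int_{\R_+^n} \pi(\beta' \,|\, w,y) f_\beta(w) \, dw
\;.
\]
We have $K = P^*P$, where $P : L^2(\Pi) \to L^2(\bar f)$ is
conditional expectation given $w$.  Thus $K$ is self-adjoint and
positive, and its trace is the squared Hilbert-Schmidt norm of $P$.
Since $P$ has kernel $f_\beta(w)/\bar f(w)$,
\begin{equation}
  \label{eq:trace}
  \tr K = \int_{\R_+^n} \int_{\R^p} \frac{f_\beta(w)^2}{\bar f(w)} \,
  \Pi(d\beta) \, dw = \int_{\R^p} k(\beta,\beta) \, d\beta \;,
\end{equation}
and $K$ is trace-class exactly when this quantity is finite
\citep[see][]{buja,qhk}.

Suppose that $\pi(\beta \,|\, y)$ is log-concave.  We use upper
semicontinuous versions of log-concave functions, so there is a mode
$\hat\beta$.  Define
\[
D(\beta) = \log \pi(\hat\beta \,|\, y) - \log \pi(\beta \,|\, y) \in
[0,\infty] \;.
\]
Call a number $\tau$ \emph{admissible} if $\tau \ge \max\{1,
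\|X\hat\beta\|_\infty\}$ and
\begin{equation}
  \label{eq:adm}
  \sum_{i=1}^n \frac{(x_i^T\beta - x_i^T\hat\beta)^2}{\sqrt{1 +
      (x_i^T\beta)^2}} \le \tau \big\{ p + D(\beta) \big\} \qquad
  \mbox{for all } \beta \in \R^p \;.
\end{equation}
The weight $\{1+(x_i^T\beta)^2\}^{-1/2}$ has the same order as the
mean of $w_i$ given $\beta$.  So $\tau$ compares the precision
supplied by the latent data with the rate at which the posterior
falls.  Admissible numbers always exist.  Indeed, the left side of
\eqref{eq:adm} is at most a multiple of $1+\|\beta\|$, while
$p+D(\beta)$ is at least a positive multiple of $1+\|\beta\|$ because
log-concave densities decay exponentially.  The following is our main
result.  It and its corollary are proved in Appendix~\ref{app:main}.

\begin{proposition}
  \label{prop:main}
  If the posterior density is log-concave, then $K$ is trace-class,
  and for every admissible $\tau$,
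  \[
  \tr K \le \Big\{ 40 \, \tau \sqrt{\log(9\tau)} \Big\}^p \;.
  \]
\end{proposition}

When the prior is log-concave, so is the posterior, and an admissible
$\tau$ can be read off from the fitted probabilities.

\begin{corollary}
  \label{cor:eps}
  Let the prior be log-concave, and possibly improper.  Put
  \[
  \epsilon = \min_{1 \le i \le n} F(x_i^T\hat\beta) \big\{ 1 -
  F(x_i^T\hat\beta) \big\} \;.
  \]
  Then $\tau = 3/\epsilon$ is admissible, and hence
  \[
  \tr K \le \bigg\{ \frac{120}{\epsilon}
  \sqrt{\log\frac{27}{\epsilon}} \bigg\}^p \;.
  \]
\end{corollary}

In particular, under the flat prior, posterior propriety alone makes
$K$ trace-class.  Also, for fixed $p$, the trace stays bounded along
any sequence of data sets and log-concave priors for which the
covariates and the posterior modes stay bounded.

The normal prior admits a second bound, proved in
Appendix~\ref{app:det}, which involves neither $y$ nor $b$.

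\begin{proposition}
  \label{prop:det}
  Under the $\mbox{\rm N}_p(b,B)$ prior, $\tr K \le |I_p + BX^TX|$.
\end{proposition}

The determinant equals $|I_n + XBX^T|$, and it is at most
$\exp\{\sum_i x_i^TBx_i\}$.  Thus it depends only on the prior
covariance of the linear predictors, and can remain bounded as $p \to
\infty$.

\begin{remark}
  By \eqref{eq:trace}, $\tr K - 1$ is the $\chi^2$ information between
  $\beta$ and $w$.  For the smaller Shannon information, bounds that
  use log-concavity of the law of $\beta$ in place of smoothness were
  given by \citet{alpc}.  Our proof of Proposition~\ref{prop:main}
  reduces \eqref{eq:trace} to a weighted form of the integrated
  maximum likelihood of \citet{sht}.  Such integrals were studied by
  means of convex geometry, in the Gaussian location model, by
  \citet{mou}.
\end{remark}

\section{Consequences for Approximating $\lambda_*$}
\label{sec:approx}

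When the posterior is log-concave, $K$ is compact and $k$ is positive
on the support of the posterior.  So the eigenvalues of $K$ may be
listed as $1 = \lambda_0 > \lambda_1 \ge \lambda_2 \ge \dots \ge 0$.
Write $\lambda_* = \lambda_1$.  The method of \citet{qhk} (hereafter
QH\&K), which \citet{dh} applied under the normal prior, estimates
$s_l = \sum_j \lambda_j^l$ and uses $u_l = (s_l-1)^{1/l}$ as an upper
bound on $\lambda_*$.

A trace bound does not by itself bound $\lambda_*$, but it does say
how large $l$ needs to be.  If $\tr K \le \mathcal{T}$, then
$\lambda_*^l \le s_l - 1 \le \lambda_*^{l-1}\mathcal{T}$.  Since
$e^{1-\lambda_*} \le 1/\lambda_*$, it follows that
\[
l \ge 4\max\Big\{ 1, \frac{\log\mathcal{T}}{1-\lambda_*} \Big\} \qquad
\mbox{implies} \qquad \lambda_* \le u_l \le \sqrt{\lambda_*} \;.
\]
For such $l$, the quantity $1-u_l$ is within a factor of two of the
spectral gap.  By Corollary~\ref{cor:eps}, it suffices to take $l$ of
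order $p\log(1/\epsilon)/(1-\lambda_*)$, however large $n$ may be.

The QH\&K estimator uses a positive auxiliary density $h$ on $\R^p$.
One draws $\beta^* \sim h$ and $w \sim f_{\beta^*}$, and then obtains
$w^*$ from $w$ by applying Step 2 followed by Step 1 of
Algorithm~\ref{alg:pg} a total of $l-1$ times.  QH\&K show that
$\pi(\beta^* \,|\, w^*,y)/h(\beta^*)$ is unbiased for $s_l$, and that
its variance is finite provided
\begin{equation}
  \label{eq:var}
  \int_{\R^p} \int_{\R_+^n} \frac{\pi(\beta \,|\, w,y)^3
    f_\beta(w)}{h(\beta)^2} \, dw \, d\beta < \infty \;.
\end{equation}
\citet{dh} verified \eqref{eq:var} for proper normal priors.  In
Appendix~\ref{app:var} we remove the need for a proper prior.

\begin{proposition}
  \label{prop:var}
  If the prior has the form \eqref{eq:quadprior} and $h$ is any
  multivariate Student's $t$ density, then \eqref{eq:var} holds.
\end{proposition}

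The confidence intervals for $u_l$ constructed by \citet{dh} are
therefore asymptotically valid under flat and partially flat priors as
well.

\section{An Application: The One-way Layout}
\label{sec:oneway}

In a one-way layout each $x_i$ is a coordinate vector.  These simple
designs already come close to both upper bounds.

\begin{proposition}
  \label{prop:lower}
  \begin{enumerate}
  \item[(a)] Take the flat prior and $p$ groups of size $N$, each
    containing exactly one failure.  Then $\epsilon = (N-1)/N^2$ and
    $\liminf_{N\to\infty} \epsilon^p \tr K \ge 2^{-p}$.
  \item[(b)] Given $\Lambda_1,\dots,\Lambda_p > 0$, there are a
    one-way layout and a normal prior for which the eigenvalues of
    $BX^TX$ are $\Lambda_1,\dots,\Lambda_p$ and
    \[
    \tr K \ge \prod_{j=1}^p \bigg\{ 1 + \frac{\Lambda_j}{14
      \log(e+\Lambda_j)} \bigg\} \;.
    \]
  \end{enumerate}
\end{proposition}

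\begin{proof}
Under a product prior, \eqref{eq:trace} factors over the groups.  So
we may take $p=1$ and $x_i = 1$ for all $i$.  Then
\begin{equation}
  \label{eq:diag}
  k(\beta,\beta) = \mathrm{E} \bigg[ \sqrt{\frac{A}{2\pi}} \exp\Big\{
    -\frac{(A\beta-\kappa)^2}{2A} \Big\} \bigg] \;,
\end{equation}
where $\kappa = \sum_i y_i - n/2 + Qb$, $A = Q+S$, and $S$ is a sum of
$n$ iid $\mbox{PG}(1,|\beta|)$ variables.

(a) Here $n=N$, $Q=0$, $\kappa = n/2-1$ and $F(\hat\beta) = 1-1/n$.
Fix $u>0$ and let $\beta = nu$.  Since $\psi(\eta) = |\eta|/2 - \log 2
+ O(e^{-|\eta|})$, for each real $s$ we have, as $n \to \infty$,
\[
\log \mathrm{E} \, e^{-s(\beta S - n/2)} = \frac{sn}{2} + n \Big\{
\psi(\beta) - \psi\big(\sqrt{\beta^2+2s\beta}\big) \Big\} \to
\frac{s^2}{4u} \;.
\]
Hence $\beta S - n/2$ converges in distribution to $Z \sim
\mbox{N}(0,1/(2u))$, and $S \to 1/(2u)$ in probability.  By
\eqref{eq:diag} and Fatou's lemma,
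\[
\liminf_{n\to\infty} k(nu,nu) \ge \frac{\mathrm{E} \,
  e^{-u(1+Z)^2}}{\sqrt{4\pi u}} = \frac{e^{-u/2}}{\sqrt{8\pi u}} \;.
\]
The right side integrates to $1/2$ over $u>0$.  A second use of
Fatou's lemma gives $\liminf n^{-1} \tr K \ge 1/2$, and $n\epsilon \to
1$.

(b) Take $B = \Lambda/n$ and $R = 2\log(e+\Lambda)$, and define
\[
I_c = \Lambda^{-1} + m(R^2) \qquad \mbox{and} \qquad I_o =
\Lambda^{-1} + \psi''(R) \;.
\]
Let $y$ be arbitrary, and choose $b$ so that $\kappa = nRI_c$.  Fix $u
\in \R$ and let $\beta = R + u/\sqrt n$.  Because $\beta m(\beta^2) =
\psi'(\beta)$, we have $n^{-1/2}(\beta \, \mathrm{E}A - \kappa) \to
I_o u$.  Moreover, $A/n \to I_c$ in probability.  By Lyapunov's
central limit theorem, $n^{-1/2}\beta(A - \mathrm{E}A)$ converges in
distribution to a variable $Z$ whose law does not depend on $u$.
Using Fatou's lemma twice as before,
\[
\liminf_{n\to\infty} \tr K \ge \mathrm{E} \int_{\R}
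\sqrt{\frac{I_c}{2\pi}} \exp\Big\{ -\frac{(I_o u + Z)^2}{2I_c} \Big\}
\, du = \frac{I_c}{I_o} = 1 + \frac{\Lambda\{m(R^2) - \psi''(R)\}}{1 +
  \Lambda\psi''(R)} \;.
\]
Now $\Lambda\psi''(R) \le \Lambda e^{-R} < 1/10$ and, since $R \ge 2$,
\[
m(R^2) - \psi''(R) = \frac{\tanh(R/2)}{2R} \Big( 1 - \frac{R}{\sinh R}
\Big) \ge \frac{1}{6R} \;.
\]
Thus $I_c/I_o > 1 + \Lambda/(7R)$, and any sufficiently large $n$ will
do.
\end{proof}

Part (a) shows that the powers of $\tau$ and $1/\epsilon$ in
Proposition~\ref{prop:main} and Corollary~\ref{cor:eps} cannot be
reduced.  Part (b) shows that the worst-case value of $\log\tr K$,
given the $\Lambda_j$, is within a universal constant factor of
$\log|I_p + BX^TX|$, and that the ratio tends to one as $\min_j
\Lambda_j \to \infty$.  We have not closed the logarithmic gaps
between the upper and lower bounds on $\tr K$, nor have we tried to
optimize the numerical constants.

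\section{Tail Weight Versus the Trace-class Property}
\label{sec:tails}

Algorithm~\ref{alg:pg} and the first equality in \eqref{eq:trace} make
sense for an arbitrary posterior distribution $\Pi$, including one
with atoms, such as arises from a spike-and-slab prior.  Log-concave
distributions have exponential tails, so one may ask whether
exponential tails are all that is needed.  The answer depends on the
rate.

\begin{proposition}
  \label{prop:tails}
  \begin{enumerate}
  \item[(a)] If $\int e^{\nu\|X\beta\|_1} \, \Pi(d\beta) < \infty$ for
    some $\nu > 1/4$, then $K$ is trace-class.
  \item[(b)] Let $\|Xv\|_1 = 1$.  There is a distribution $\Pi$ on the
    ray $\{Tv : T \ge 0\}$ such that $\int e^{\|X\beta\|_1/4} \,
    \Pi(d\beta) < \infty$ and $K$ is not compact.
  \end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $\rho$ with $\Pi(\|X\beta\|_\infty \le \rho) \ge 1/2$.
Then $\bar f(w) \ge \frac12 \prod_i e^{-\rho^2 w_i/2} g(w_i)$.  For $j
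\in \{0,1,2,\dots\}^n$, let $\mathcal{C}_j$ be the set of $\beta$ with
$j_i \le |x_i^T\beta| < j_i+1$ for all $i$, and put $g_j(w) = \prod_i
q_{j_i^2}(w_i)$.  On $\mathcal{C}_j$ we have $f_\beta \le e^{n/2}g_j$.
The ratio $\int_{\mathcal{C}_j} f_\beta \, d\Pi / \bar f$ lies in
$[0,1]$, so it is at most its $s$th power for any $s \in (0,1)$.  Take
$s$ so small that $s\rho^2 \le 1$, and let $C$ denote constants that
do not depend on $j$.  The contribution of $\mathcal{C}_j$ to
\eqref{eq:trace} is at most
\[
C \, \Pi(\mathcal{C}_j)^s \int g_j^{1+s} \bar f^{-s} \, dw \le C \,
\Pi(\mathcal{C}_j)^s \prod_{i=1}^n \exp\Big\{ (1+s)\xi(j_i^2) -
\xi\big((1+s)j_i^2 - s\rho^2\big) \Big\} \;.
\]
The function $\xi(z) - \frac12\sqrt{|z|}$ is bounded on $[-1,\infty)$,
and $\Pi(\mathcal{C}_j) \le Ce^{-\nu\|j\|_1}$.  So the contribution is
at most
\[
C \exp\Big[ \Big\{ \tfrac12\big(1+s-\sqrt{1+s}\big) - \nu s \Big\}
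  \|j\|_1 \Big] \;.
\]
The expression in braces is $s(1/4-\nu) + O(s^2)$, which is negative
for small $s$.  The sum over $j$ then converges.

(b) Let $W \sim f_{Tv}$ and $Z_T = \log\{f_{Tv}(W)/f_0(W)\} - T/4$.
For real $\theta$ and $s = \theta/\sqrt T$, as $T \to \infty$,
\begin{align*}
  \log \mathrm{E} \, e^{sZ_T} & = \sum_{i=1}^n \Big\{
  (1+s)\psi(Tx_i^Tv) - \psi\big(\sqrt{1+s} \; Tx_i^Tv\big) \Big\} -
  \frac{sT}{4} \\ & = \frac{T}{2}\big(1+s-\sqrt{1+s}\big) -
  \frac{sT}{4} + o(1) \to \frac{\theta^2}{16} \;.
\end{align*}
Thus $Z_T/\sqrt T$ has a centered normal limit, and $\Pr(Z_T > c) \to
1/2$ for every fixed $c$.  We can therefore choose $0 = T_0 < T_1 <
\cdots$ recursively so that
\begin{equation}
  \label{eq:Tj}
  \Pr\big( e^{Z_{T_j}} \ge 2^{j+1} e^{T_{j-1}/4} \big) \ge 3/8 \qquad
  \mbox{for } j \ge 1 \;.
\end{equation}
Let $\Pi$ give mass $\varpi_j \propto 2^{-j}e^{-T_j/4}$ to $\beta_j =
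T_jv$.  The stated moment is finite.  The probability that the chain
stays at $\beta_j$ for one step is $\mathrm{E}[1/(1+U_-+U_+)]$, where
$W \sim f_{\beta_j}$ and
\[
U_- = \sum_{l<j} \frac{\varpi_l f_{\beta_l}(W)}{\varpi_j
  f_{\beta_j}(W)} \;, \qquad U_+ = \sum_{l>j} \frac{\varpi_l
  f_{\beta_l}(W)}{\varpi_j f_{\beta_j}(W)} \;.
\]
Since $f_{\beta_l} \le e^{T_l/2}f_0$, we have $U_- \le 2^{j+1}
e^{T_{j-1}/4} e^{-Z_{T_j}}$, and so $\Pr(U_- \le 1) \ge 3/8$ by
\eqref{eq:Tj}.  Also $\mathrm{E}U_+ = \sum_{l>j}\varpi_l/\varpi_j \le
1$, so $\Pr(U_+ > 8) \le 1/8$.  The holding probability is therefore
at least $1/40$.  In other words, the normalized indicators $e_j$ of
the atoms form an orthonormal sequence with $\langle Ke_j,e_j \rangle
\ge 1/40$ for all $j \ge 1$.  This is impossible for a compact
operator.
\end{proof}

Proposition~\ref{prop:tails} identifies the data sets for which the
choice of proper prior is immaterial.  Let $\mathcal{M}(\beta)$ be the
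sum of $|x_i^T\beta|$ over the observations that $\beta$
misclassifies, that is, those with $(2y_i-1)x_i^T\beta < 0$.  Define
$\alpha = \min\{ \mathcal{M}(\beta) : \|X\beta\|_1 = 1 \}$.

\begin{corollary}
  The operator $K$ is trace-class under every proper prior if and only
  if $\alpha > 1/4$.
\end{corollary}

\begin{proof}
We have $2^{-n}e^{-\mathcal{M}(\beta)} \le L(\beta) \le
e^{-\mathcal{M}(\beta)}$.  If $\alpha > 1/4$, then
Proposition~\ref{prop:tails}(a) applies with $\nu = \alpha$ under any
proper prior.  If $\alpha \le 1/4$, let $v$ attain the minimum, and
take $\Pi$ from Proposition~\ref{prop:tails}(b).  This is the
posterior under the prior $\Pi(d\beta)/L(\beta)$, which has finite
mass because $1/L(Tv) \le 2^n e^{T/4}$.
\end{proof}

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
\appendix

\section{Proofs of Proposition~\ref{prop:main} and
  Corollary~\ref{cor:eps}}
\label{app:main}

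We shall use the functional Blaschke-Santal\'o inequality
\citep{ball,akm}.  It states that if $\Psi : \R^p \to
(-\infty,\infty]$ is even and convex, $0 < \int e^{-\Psi} < \infty$,
and $\Psi^*(v) = \sup_\theta \{ \theta^Tv - \Psi(\theta) \}$, then
\begin{equation}
  \label{eq:santalo}
  \int_{\R^p} e^{-\Psi} \int_{\R^p} e^{-\Psi^*} \le (2\pi)^p \;.
\end{equation}
Write $\jb{\eta} = \sqrt{1+\eta^2}$, and note that
\begin{equation}
  \label{eq:mean}
  m(\eta^2) \le \min\Big\{ \frac14, \frac{1}{2|\eta|} \Big\} \le
  \frac{2}{3\jb{\eta}} \;.
\end{equation}
The following comparison of nearby PG densities is used in all three
appendices.

\begin{lemma}
  \label{lem:pg}
  Suppose that $|\zeta-\eta| \le \max\{5/4, (1+|\eta|)/6\}$, and put
  $z = 2\eta^2-\zeta^2$.  Then $z \ge -\pi^2/2$, both $m(z)$ and
  $m(\zeta^2)$ are at most $2m(\eta^2)$, and for all $w>0$,
  \[
  \frac{q_{\eta^2}(w)^2}{q_{\zeta^2}(w)} \le \exp\bigg[
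    (\zeta-\eta)^2 \min\Big\{ \frac14, \frac{2}{\jb{\eta}} \Big\}
    \bigg] q_z(w) \;.
  \]
\end{lemma}

\begin{proof}
Let $\theta = |\zeta-\eta|$ and $d = \zeta^2-\eta^2$, so that $z =
\eta^2-d$ and $|d| \le \theta(2|\eta|+\theta)$.  If $\theta \le 5/4$,
then $|d| \le \frac52|\eta| + \frac{25}{16} \le \frac12\eta^2 +
\frac{75}{16}$.  If $\theta \le (1+|\eta|)/6$, then $|d| \le
(13\eta^2+14|\eta|+1)/36 \le \frac12\eta^2 + \frac{3}{10}$.  In either
case,
\[
|d| \le \tfrac12(\pi^2+\eta^2) \le \tfrac12(a_k+\eta^2) \qquad
\mbox{for all } k \;.
\]
This gives the bounds on $z$, $m(z)$ and $m(\zeta^2)$.  Next,
$q_{\eta^2}^2/q_{\zeta^2} = e^\chi q_z$, where
\[
\chi = 2\xi(\eta^2) - \xi(\eta^2+d) - \xi(\eta^2-d) = -\sum_k
\log\Big\{ 1 - \frac{d^2}{(a_k+\eta^2)^2} \Big\} \;.
\]
We have $-\log(1-x) \le 6x/5$ on $[0,1/4]$, and $d^2 \le
2\theta^2(2\eta^2+d) \le \theta^2(a_k+5\eta^2)$.  Hence
\[
\chi \le \frac{6\theta^2}{5} \sum_k
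\frac{a_k+5\eta^2}{(a_k+\eta^2)^2} \;.
\]
The $k$th summand is at most $25/(16a_k)$, because $(3a_k-5\eta^2)^2
\ge 0$.  This gives $\chi \le 15\theta^2/64$.  The summand is also at
most $5/(a_k+\eta^2)$, which with \eqref{eq:mean} gives $\chi \le
3\theta^2 m(\eta^2) \le 2\theta^2/\jb{\eta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\tau$ be admissible.  Write $\eta_i = x_i^T\beta$ and $\hat\eta_i
= x_i^T\hat\beta$, and define
\[
t = \frac{1}{6\tau} \;, \qquad \beta_t = (1-t)\beta + t\hat\beta \;,
\qquad \zeta_i(\eta) = (1-t)\eta + t\hat\eta_i \;, \qquad c_i(\eta) =
\frac{(\eta-\hat\eta_i)^2}{\jb{\eta}} \;.
\]
Since $|\zeta_i(\eta)-\eta| \le t(|\eta|+\tau) \le (1+|\eta|)/6$,
Lemma~\ref{lem:pg} applies to $\eta$ and $\zeta = \zeta_i(\eta)$ for
every real $\eta$.  It gives
\begin{equation}
  \label{eq:cost}
  \frac{q_{\eta^2}(w)^2}{q_{\zeta^2}(w)} \le e^{2t^2c_i(\eta)}
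  q_{2\eta^2-\zeta^2}(w) \;.
\end{equation}

\emph{Step 1: Removing the posterior.}  By log-concavity and then
\eqref{eq:adm},
\begin{equation}
  \label{eq:contract}
  \pi(\beta \,|\, y) \le e^{-tD(\beta)} \pi(\beta_t \,|\, y) \le
  \exp\Big\{ tp - 6t^2 \sum_i c_i(\eta_i) \Big\} \pi(\beta_t \,|\, y)
  \;.
\end{equation}
Define
\[
H(\beta,w) = \exp\Big\{ -6t^2 \sum_i c_i(\eta_i) \Big\}
\frac{f_\beta(w)^2}{f_{\beta_t}(w)} \qquad \mbox{and} \qquad
\mathcal{S} = \int_{\R_+^n} \sup_\beta H(\beta,w) \, dw \;.
\]
A change of variables gives $\int \pi(\beta_t \,|\, y) f_{\beta_t}(w)
\, d\beta = (1-t)^{-p} \bar f(w)$.  So \eqref{eq:contract} implies
\[
\int_{\R^p} f_\beta(w)^2 \pi(\beta \,|\, y) \, d\beta \le \Big(
\frac{e^t}{1-t} \Big)^p \bar f(w) \sup_\beta H(\beta,w) \;.
\]
As $t \le 1/6$, it follows from \eqref{eq:trace} that $\tr K \le
(3/2)^p \mathcal{S}$.  It therefore suffices to prove that
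\begin{equation}
  \label{eq:goal}
  \mathcal{S} \le \Big\{ 26\tau\sqrt{\log(9\tau)}
  \Big\}^{\operatorname{rank}(X)} \;.
\end{equation}
The quantity $\mathcal{S}$ depends only on $\tau$, the column space of
$X$, and the point $X\hat\beta$ in that space.  From here on we use
only that $\tau \ge \max\{1,\|X\hat\beta\|_\infty\}$.  Replacing the
columns of $X$ by a basis of their span, we may thus assume that $X$
has rank $p$.

\emph{Step 2: Replacing the supremum by an integral.}  Differentiation
gives
\[
c_i''(\eta) = \frac{2 - \eta^2 + 6\hat\eta_i\eta +
  \hat\eta_i^2(2\eta^2-1)}{\jb{\eta}^5} \le
\frac{5\tau^2}{\jb{\eta}^3} \;.
\]
The second derivative of $\jb{\eta}$ is $\jb{\eta}^{-3}$, and
$30t^2\tau^2 < 1$.  Hence $\jb{\eta} - 6t^2c_i(\eta)$ is convex.  Let
\[
\rho_\eta(v) = (2\pi v^3)^{-1/2} \exp\Big\{ \jb{\eta} - \frac{1}{2v} -
\frac{(1+\eta^2)v}{2} \Big\} \;, \qquad v>0 \;,
\]
which is an inverse Gaussian density with mean $1/\jb{\eta}$.  For
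$w,w',v \in \R_+^n$, define
\[
\tilde H(\beta,w,w',v) = H(\beta,w) \, f_{\beta_t}(w') \prod_{i=1}^n
\rho_{\eta_i}(v_i) \;.
\]
Integrating out $(w',v)$ returns $H$, so $\mathcal{S} \le \int
\sup_\beta \tilde H \, dw \, dw' \, dv$.  Write $\zeta_i =
\zeta_i(\eta_i)$.  The normalizing constants of $f_{\beta_t}(w)$ and
$f_{\beta_t}(w')$ cancel, so up to terms free of $\beta$, $\log \tilde
H$ equals
\[
\sum_{i=1}^n \Big[ 2\psi(\eta_i) + \jb{\eta_i} - 6t^2c_i(\eta_i) -
  \tfrac12 \big\{ w_i(2\eta_i^2-\zeta_i^2) + w_i'\zeta_i^2 +
  v_i\eta_i^2 \big\} \Big] \;.
\]
The first three terms have a convex sum.  Hence the Hessian of $\log
\tilde H$ in $\beta$ is bounded below by $-X^T\Omega(\sigma)X$, where
\[
\sigma_i = \big\{ 2-(1-t)^2 \big\} w_i + (1-t)^2 w_i' + v_i > 0 \;.
\]
Fix $(w,w',v)$ and any $\beta_0$, and let $e_0$ be the gradient of
$\log\tilde H$ at $\beta_0$.  Then
\[
\tilde H(\beta_0+\theta) \ge \tilde H(\beta_0) \exp\big\{ e_0^T\theta
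- \tfrac12 \theta^T X^T\Omega(\sigma)X \theta \big\} \;.
\]
The Gaussian integral over $\theta$ is smallest when $e_0 = 0$.
Therefore
\begin{equation}
  \label{eq:sup}
  \sup_\beta \tilde H \le (2\pi)^{-p/2} \, |X^T\Omega(\sigma)X|^{1/2}
  \int_{\R^p} \tilde H \, d\beta \;.
\end{equation}

Now fix $\beta$.  By \eqref{eq:cost}, $\tilde H$ is at most
$\exp\{-4t^2\sum_i c_i(\eta_i)\}$ times the probability density
\[
\prod_{i=1}^n q_{2\eta_i^2-\zeta_i^2}(w_i) \, q_{\zeta_i^2}(w_i') \,
\rho_{\eta_i}(v_i) \;.
\]
Under this density the $\sigma_i$ are independent, and
Lemma~\ref{lem:pg} and \eqref{eq:mean} give $\mathrm{E}\sigma_i \le
4m(\eta_i^2) + 1/\jb{\eta_i} \le 4/\jb{\eta_i}$.  By the Cauchy-Binet
formula,
\begin{equation}
  \label{eq:cb}
  |X^T\Omega(\sigma)X| = \sum_{I} |X_I|^2 \prod_{i \in I} \sigma_i \;,
\end{equation}
where $I$ runs over the $p$-element subsets of $\{1,\dots,n\}$ and
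$X_I$ consists of the corresponding rows.  Independence and Jensen's
inequality now give $\mathrm{E}|X^T\Omega(\sigma)X|^{1/2} \le
|X^T\Omega(\mathrm{E}\sigma)X|^{1/2}$.  Put $\gamma = 2t^2$.
Integrating \eqref{eq:sup} and using Tonelli's theorem, we obtain
\[
\mathcal{S} \le \frac{2^p}{(2\pi)^{p/2}} \int_{\R^p} \big| X^T
\diag\{1/\jb{\eta_i}\} X \big|^{1/2} \exp\Big\{ -2\gamma \sum_i
c_i(\eta_i) \Big\} \, d\beta \;.
\]
Define $\mu_i(\eta) = e^{-2\gamma c_i(\eta)}/\jb{\eta}$ and $M(\beta)
= X^T\diag\{\mu_i(\eta_i)\}X$.  Since $c_i \ge 0$, \eqref{eq:cb} shows
that the determinant in the last display is at most $|M(\beta)|
\exp\{2\gamma\sum_i c_i(\eta_i)\}$.  Thus
\begin{equation}
  \label{eq:volume}
  \mathcal{S} \le \frac{2^p}{(2\pi)^{p/2}} \int_{\R^p}
  |M(\beta)|^{1/2} \exp\Big\{ -\gamma \sum_i c_i(\eta_i) \Big\} \,
  d\beta \;.
\end{equation}

\emph{Step 3: Removing the design.}  Here we combine a change of
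variables, the Cauchy-Schwarz inequality and \eqref{eq:santalo}.  This
pattern comes from the proofs of functional affine isoperimetric
inequalities in \citet{cfglsw}.  Let $r_i = \jb{\hat\eta_i}$, and
define
\[
G_i(\delta) = \sqrt{r_i^2+\delta^2} - r_i \qquad \mbox{and} \qquad
\Psi(\theta) = \gamma \sum_{i=1}^n G_i(x_i^T\theta) \;.
\]
The function $\Psi$ is even and convex, and $e^{-\Psi}$ is integrable
because $X$ has rank $p$.  Since $\jb{\cdot}$ is $1$-Lipschitz,
\begin{equation}
  \label{eq:G}
  G_i(\delta) \le \frac{\delta^2}{r_i+|\delta|} \le
  c_i(\hat\eta_i+\delta) \;.
\end{equation}
Let $\varphi_i(\delta) = \int_0^\delta \mu_i(\hat\eta_i+s) \, ds$ and
$J = 9\log(9\tau)$.  We claim that
\begin{equation}
  \label{eq:phi}
  |\varphi_i(\delta)| \le \frac{J|\delta|}{\sqrt{r_i^2+\delta^2}} \;.
\end{equation}
If $|\delta| \le r_i/2$, then the integrand is at most $2/r_i \le
\sqrt5/\sqrt{r_i^2+\delta^2}$, and \eqref{eq:phi} follows.  If
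$|\delta| > r_i/2$, then the right side of \eqref{eq:phi} exceeds
$J/\sqrt5 > 4\log(9\tau)$, so it is enough to bound $\int_\R \mu_i$ by
the latter number.  For $|\eta| \ge t^{-2} = 36\tau^2$ we have
$|\hat\eta_i| \le |\eta|/36$.  Hence $c_i(\eta) \ge |\eta|/2$ and
$\mu_i(\eta) \le t^2 e^{-2t^2|\eta|}$ there.  Using $\mu_i(\eta) \le
1/\jb{\eta}$ elsewhere, we get
\[
\int_\R \mu_i \le 2\sinh^{-1}(36\tau^2) + e^{-2} \le 2\log(73\tau^2) +
e^{-2} \le 4\log(9\tau) \;,
\]
which proves \eqref{eq:phi}.

The convex conjugate of $G_i$ is $G_i^*(s) = r_i(1-\sqrt{1-s^2})$ for
$|s| \le 1$.  So \eqref{eq:phi} yields
\[
G_i^*\big( \varphi_i(\delta)/J \big) \le r_i \Big( 1 -
\frac{r_i}{\sqrt{r_i^2+\delta^2}} \Big) \le G_i(\delta) \;.
\]
Define $\Phi(\theta) = (\gamma/J) \sum_i \varphi_i(x_i^T\theta) x_i$.
Bounding the supremum of a sum by the sum of the suprema gives
\[
\Psi^*(\Phi(\theta)) \le \gamma \sum_{i=1}^n G_i^*\big(
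\varphi_i(x_i^T\theta)/J \big) \le \Psi(\theta) \;.
\]
The Jacobian matrix of $\Phi$ is $(\gamma/J) M(\hat\beta+\theta)$.  It
is positive definite everywhere, so $\Phi$ is injective, and
\[
\int |M(\hat\beta+\theta)| \, e^{-\Psi(\theta)} \, d\theta \le \int
|M(\hat\beta+\theta)| \, e^{-\Psi^*(\Phi(\theta))} \, d\theta \le
\Big( \frac{J}{\gamma} \Big)^p \int e^{-\Psi^*} \;.
\]
By \eqref{eq:volume}, \eqref{eq:G}, the Cauchy-Schwarz inequality and
\eqref{eq:santalo},
\[
\mathcal{S} \le \frac{2^p}{(2\pi)^{p/2}} \bigg\{ \Big(
\frac{J}{\gamma} \Big)^p \int e^{-\Psi^*} \int e^{-\Psi}
\bigg\}^{1/2} \le \Big( \frac{4J}{\gamma} \Big)^{p/2} = \big\{
648\tau^2\log(9\tau) \big\}^{p/2} \;.
\]
Since $648 < 26^2$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
By \eqref{eq:lik}, $-\log\pi(\beta \,|\, y) = U(\beta) + \sum_i
\psi(\eta_i)$ for a convex function $U$ with values in
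$(-\infty,\infty]$.  Put $\delta_i = \eta_i - \hat\eta_i$.  Because
$\hat\beta$ minimizes the sum, $U(\beta) - U(\hat\beta) \ge -\sum_i
\psi'(\hat\eta_i)\delta_i$.  Hence
\[
D(\beta) \ge \sum_{i=1}^n \Delta_i \;, \qquad \mbox{where} \qquad
\Delta_i = \psi(\eta_i) - \psi(\hat\eta_i) - \psi'(\hat\eta_i)\delta_i
\;.
\]
The function $\psi'' = F(1-F)$ is even, decreases on $[0,\infty)$, and
has a $1$-Lipschitz logarithm.  If $|\eta_i| \le |\hat\eta_i|$, then
$\psi'' \ge \epsilon$ between $\eta_i$ and $\hat\eta_i$, so $\Delta_i
\ge \epsilon\delta_i^2/2$.  Otherwise $|\delta_i| \le 2|\eta_i|$, and
\[
\Delta_i \ge \epsilon \int_0^{|\delta_i|} (|\delta_i|-s) e^{-s} \, ds
= \epsilon \big( |\delta_i| - 1 + e^{-|\delta_i|} \big) \ge
\frac{\epsilon\delta_i^2}{2+|\delta_i|} \ge
\frac{\epsilon\delta_i^2}{3\jb{\eta_i}} \;.
\]
Here we used $e^{-x} \ge (2-x)/(2+x)$ for $x \ge 0$.  In both cases
$c_i(\eta_i) \le 3\Delta_i/\epsilon$, so \eqref{eq:adm} holds with
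$\tau = 3/\epsilon$.  Finally, $1/\epsilon =
4\cosh^2(\|X\hat\beta\|_\infty/2) \ge \max\{1,
\|X\hat\beta\|_\infty\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:det}}
\label{app:det}

\begin{proof}
Let $Q = B^{-1}$ and $V(\beta) = -\log\pi(\beta \,|\, y)$.  Since $0 <
\psi'' \le 1/4$,
\begin{equation}
  \label{eq:hess}
  Q \preceq \nabla^2 V \preceq Q + \tfrac14 X^TX \;.
\end{equation}
The normal density $\pi(\cdot \,|\, w,y)$ never exceeds
$(2\pi)^{-p/2}|A(w)|^{1/2}$.  Applying this at an arbitrary point
$\beta'$ gives
\begin{equation}
  \label{eq:ratio}
  \pi(\beta \,|\, w,y) \le (2\pi)^{-p/2} |A(w)|^{1/2} \,
  \frac{\pi(\beta \,|\, y) f_\beta(w)}{\pi(\beta' \,|\, y)
    f_{\beta'}(w)} \;.
\end{equation}
Take $\beta' = \beta-\theta$ with $\|X\theta\|_\infty \le 5/4$.  By
Lemma~\ref{lem:pg} and \eqref{eq:mean}, $f_\beta^2/f_{\beta'}$ is at
most $\exp\{\|X\theta\|^2/4\}$ times a product density under which
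each $w_i$ has mean at most $1/2$.  The determinant $|A(w)|$ is affine
in each $w_i$, so under that density $\mathrm{E}|A(w)|^{1/2} \le
|A(\mathrm{E}w)|^{1/2} \le |Q+\frac12X^TX|^{1/2}$.  Therefore
\[
k(\beta,\beta) \le (2\pi)^{-p/2} \big| Q+\tfrac12X^TX \big|^{1/2}
\exp\big\{ V(\beta-\theta) - V(\beta) + \tfrac14\|X\theta\|^2 \big\}
\;.
\]
By \eqref{eq:hess}, the exponent is at most $\Psi(\theta) -
\theta^T\nabla V(\beta)$, where now
\[
\Psi(\theta) = \begin{cases} \frac12\theta^TQ\theta +
  \frac38\|X\theta\|^2 & \|X\theta\|_\infty \le 5/4 \\ \infty &
  \mbox{otherwise} \;. \end{cases}
\]
Minimizing over $\theta$ turns this into $-\Psi^*(\nabla V(\beta))$.
By \eqref{eq:hess} again, $\nabla V$ is injective and its Jacobian
determinant is at least $|Q|$.  Changing variables and using
\eqref{eq:santalo}, we find that
\begin{equation}
  \label{eq:almost}
  \tr K \le \frac{|Q+\frac12X^TX|^{1/2}}{(2\pi)^{p/2}|Q|} \int
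  e^{-\Psi^*} \le \frac{(2\pi)^{p/2} \, |Q+\frac12X^TX|^{1/2}}{|Q|
    \int e^{-\Psi}} \;.
\end{equation}

To bound $\int e^{-\Psi}$ from below, we use the peakedness argument
of \citet{kanter} and \citet{vaaler}.  Let $\phi_1(\delta) =
e^{-3\delta^2/8} I(|\delta| \le 5/4)$ and $\phi_0(\delta) =
e^{-3\delta^2/4}$.  By Jensen's inequality,
\[
\int_\R \phi_1 \ge \tfrac52 e^{-25/128} > 2.05 > \sqrt{4\pi/3} =
\int_\R \phi_0 \;.
\]
Also, $\phi_1-\phi_0$ is non-negative on $[-5/4,5/4]$ and negative
elsewhere.  Hence, if $\varrho \ge 0$ is even and non-increasing on
$[0,\infty)$, then
\[
\int_\R (\phi_1-\phi_0)\varrho \ge \varrho(5/4) \int_\R
(\phi_1-\phi_0) \ge 0 \;.
\]
In the integral $\int e^{-\Psi} = \int e^{-\theta^TQ\theta/2} \prod_i
\phi_1(x_i^T\theta) \, d\theta$, replace the factors $\phi_1$ by
$\phi_0$ one at a time.  If $x_i=0$, nothing changes.  If $x_i \ne 0$,
the product of all factors other than the $i$th is even, log-concave
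and integrable.  Marginals of log-concave functions are log-concave
\citep{prekopa}, so the image of this product under $\theta \mapsto
x_i^T\theta$ has a density $\varrho$ of the kind just described.  Thus
no replacement increases the integral, and
\[
\int e^{-\Psi} \ge (2\pi)^{p/2} \big| Q+\tfrac32X^TX \big|^{-1/2} \;.
\]
Substituting in \eqref{eq:almost} and using concavity of the
log-determinant, we conclude that
\[
\tr K \le \frac{|Q+\frac12X^TX|^{1/2} \, |Q+\frac32X^TX|^{1/2}}{|Q|}
\le \frac{|Q+X^TX|}{|Q|} = |I_p + BX^TX| \;. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:var}}
\label{app:var}

\begin{proof}
Posterior propriety rules out a non-zero vector in the null spaces of
both $Q$ and $X$.  So $A(w)$ is positive definite, and
\eqref{eq:ratio} remains valid.  The posterior is log-concave.  Fix an
admissible $\tau$, and use the notation of Appendix~\ref{app:main}.
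Bound two of the factors $\pi(\beta \,|\, w,y)$ in \eqref{eq:var} by
$|A(w)|^{1/2}$, and the third by \eqref{eq:ratio} with $\beta' =
\beta_t$.  Then \eqref{eq:cost} and the first inequality in
\eqref{eq:contract} give
\[
\pi(\beta \,|\, w,y)^3 f_\beta(w) \le |A(w)|^{3/2} \exp\Big\{
-tD(\beta) + 2t^2\sum_i c_i(\eta_i) \Big\} \prod_{i=1}^n q_{z_i}(w_i)
\;,
\]
where $z_i = 2\eta_i^2-\zeta_i^2 \ge -\pi^2/2$.  By \eqref{eq:adm},
the exponent is at most $tp/3 - 2tD(\beta)/3$.  The series
representation in Section~\ref{sec:intro} shows that every moment of
$q_{z_i}$ is bounded by the corresponding moment of $q_{-\pi^2/2}$,
which is finite.  Since $|A(w)|$ is a polynomial in $w$, the integral
in \eqref{eq:var} is at most a constant times
\[
\int_{\R^p} h(\beta)^{-2} e^{-2tD(\beta)/3} \, d\beta \;.
\]
This is finite because $1/h$ grows polynomially and $D$ grows at least
linearly.
\end{proof}

\begin{thebibliography}{99}

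\bibitem[Aras et~al.(2019)]{alpc} Aras, E., Lee, K.-Y., Pananjady,
  A. and Courtade, T.~A. (2019).  A family of Bayesian Cram\'er-Rao
  bounds, and inequalities for log-concave priors.  In \emph{IEEE
    International Symposium on Information Theory}.

\bibitem[Artstein-Avidan et~al.(2004)]{akm} Artstein-Avidan, S.,
  Klartag, B. and Milman, V. (2004).  The Santal\'o point of a
  function, and a functional form of the Santal\'o inequality.
  \emph{Mathematika} \textbf{51} 33--48.

\bibitem[Ball(1986)]{ball} Ball, K. (1986).  \emph{Isometric Problems
  in $\ell_p$ and Sections of Convex Sets}.  Ph.D. thesis, University
  of Cambridge.

\bibitem[Brown and Khare(2026)]{bk} Brown, A. and Khare, K. (2026).
  Hyper-V uniform ergodicity of Markov chains.  arXiv:2608.12738.

\bibitem[Buja(1990)]{buja} Buja, A. (1990).  Remarks on functional
  canonical variates, alternating least squares methods and ACE.
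  \emph{Annals of Statistics} \textbf{18} 1032--1069.

\bibitem[Caglar et~al.(2016)]{cfglsw} Caglar, U., Fradelizi, M.,
  Gu\'edon, O., Lehec, J., Sch\"utt, C. and Werner, E.~M. (2016).
  Functional versions of $L_p$-affine surface area and entropy
  inequalities.  \emph{International Mathematics Research Notices}
  \textbf{2016} 1223--1250.

\bibitem[Chakraborty and Khare(2019)]{ck} Chakraborty, S. and Khare,
  K. (2019).  Consistent estimation of the spectrum of trace class
  data augmentation algorithms.  \emph{Bernoulli} \textbf{25}
  2832--2863.

\bibitem[Choi and Hobert(2013)]{ch} Choi, H.~M. and Hobert,
  J.~P. (2013).  The P\'olya-Gamma Gibbs sampler for Bayesian logistic
  regression is uniformly ergodic.  \emph{Electronic Journal of
    Statistics} \textbf{7} 2054--2064.

\bibitem[Choi and Rom\'an(2017)]{cr} Choi, H.~M. and Rom\'an,
  J.~C. (2017).  Analysis of P\'olya-Gamma Gibbs sampler for Bayesian
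  logistic analysis of variance.  \emph{Electronic Journal of
    Statistics} \textbf{11} 326--337.

\bibitem[Davis and Hobert(2021)]{dh} Davis, B. and Hobert,
  J.~P. (2021).  Approximating the spectral gap of the P\'olya-Gamma
  Gibbs sampler.  arXiv:2104.13419.

\bibitem[Johndrow et~al.(2019)]{jspd} Johndrow, J.~E., Smith, A.,
  Pillai, N. and Dunson, D.~B. (2019).  MCMC for imbalanced
  categorical data.  \emph{Journal of the American Statistical
    Association} \textbf{114} 1394--1403.

\bibitem[Kanter(1977)]{kanter} Kanter, M. (1977).  Unimodality and
  dominance for symmetric random vectors.  \emph{Transactions of the
    American Mathematical Society} \textbf{229} 65--85.

\bibitem[Lee and Zhang(2024)]{lz} Lee, H. and Zhang, K. (2024).  Fast
  mixing of data augmentation algorithms: Bayesian probit, logit, and
  lasso regression.  arXiv:2412.07999.

\bibitem[Mourtada(2023)]{mou} Mourtada, J. (2023).  Universal coding,
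  intrinsic volumes, and metric complexity.  arXiv:2303.07279.

\bibitem[Polson et~al.(2013)]{psw} Polson, N.~G., Scott, J.~G. and
  Windle, J. (2013).  Bayesian inference for logistic models using
  P\'olya-Gamma latent variables.  \emph{Journal of the American
    Statistical Association} \textbf{108} 1339--1349.

\bibitem[Pr\'ekopa(1973)]{prekopa} Pr\'ekopa, A. (1973).  On
  logarithmic concave measures and functions.  \emph{Acta Scientiarum
    Mathematicarum (Szeged)} \textbf{34} 335--343.

\bibitem[Qin et~al.(2019)]{qhk} Qin, Q., Hobert, J.~P. and Khare,
  K. (2019).  Estimating the spectral gap of a trace-class Markov
  operator.  \emph{Electronic Journal of Statistics} \textbf{13}
  1790--1822.

\bibitem[Shtarkov(1987)]{sht} Shtarkov, Y.~M. (1987).  Universal
  sequential coding of single messages.  \emph{Problems of Information
    Transmission} \textbf{23} 175--186.

\bibitem[Vaaler(1979)]{vaaler} Vaaler, J.~D. (1979).  A geometric
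  inequality with applications to linear forms.  \emph{Pacific Journal
    of Mathematics} \textbf{83} 543--553.

\bibitem[Wang and Roy(2018)]{wr} Wang, X. and Roy, V. (2018).
  Geometric ergodicity of P\'olya-Gamma Gibbs sampler for Bayesian
  logistic regression with a flat prior.  \emph{Electronic Journal of
    Statistics} \textbf{12} 3295--3311.

\end{thebibliography}

\end{document}
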